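\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Proximal Decomposition in Renewable Energy Community Scheduling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sadoine, De Gr\`eve and Brihaye describe the day-ahead scheduling of a renewable energy community by two quadratic games, the second of which has a shared balance constraint. They compute equilibria by proximal decomposition. We give one short, self-contained proof of their two convergence theorems under their assumptions: bounded polyhedral strategy sets, positive distribution keys, a regularization parameter above an explicit threshold, and relaxation factors in a compact subinterval of $(0,2)$. The idea is to weight the norm by the distribution keys. Monotonicity then reduces to a sum of squares for every billing rule, and the thresholds follow from the Cauchy--Schwarz inequality. For the shared constraint with continuous billing, we obtain a lower threshold. With the shared constraint, the proximal centre must stay fixed during the inner loop, as in the standard form of the algorithm, and we show by an example that this cannot be dropped. The existence and efficiency theorems are also reproved.
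\end{abstract}

\section{Introduction}

The members of a Renewable Energy Community (REC) schedule their appliances and batteries separately, but the bill of each one depends on what the others do. Sadoine, De Gr\`eve and Brihaye \cite{SDB} study this interaction in two market designs. In design D1 the members are coupled by a grid tariff. In design D2 they also trade surplus production in a pool that must be balanced. The main theoretical result of \cite{SDB} is that a distributed method, the proximal decomposition algorithm (PDA), converges to an equilibrium: Theorem~4 treats D1 with three billing rules, and Theorem~8 treats D2 with continuous billing.\footnote{Theorem numbers and comparisons refer to the arXiv version of May 2023. We have not seen the text of the journal version.}

The PDA is analysed for monotone games by Scutari \textit{et al.} \cite{SFPP}, and is applied to demand-side management by Atzeni \textit{et al.} \cite{A13,A14}. The proofs in \cite{SDB} follow this line. They establish monotonicity by computing eigenvalues of Jacobian blocks, and then show that a comparison matrix is a $P$-matrix. In D2 the second step uses a comparison theorem for $Z$-matrices, Gershgorin discs and the optimization of an auxiliary parameter. Convergence is finally taken from \cite[Th.~17]{SFPP}, which itself relies on \cite{FP}. Two of the billing rules are not monotone in the Euclidean inner product, and are discussed separately in a remark.

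Several other works are close to ours. Deori \textit{et al.} \cite{DMP} prove convergence of the regularized Jacobi iteration for a common convex quadratic cost. After a rescaling by the keys, their theorem covers the unrelaxed single-sweep algorithm in D1, and we borrow their change of metric for that variant. Belgioioso and Grammatico \cite{BG} and Latafat \textit{et al.} \cite{LTB} handle shared constraints without an inner loop, but they modify the iteration. In \cite{LTB}, as here, the step size is limited by the norm of the coupling between players. Weighting the players to obtain monotonicity is an idea of Rosen \cite{Ros}. Our last step is the classical distance argument for the proximal point method \cite{Roc,EB}, which we write out in full.

This paper makes three contributions.
\begin{enumerate}
\item We prove both convergence theorems of \cite{SDB} by a single argument. One norm estimate replaces the eigenvalue computations and the $P$-matrix theory, and no billing rule needs separate treatment. No convergence theorem for games or monotone operators is quoted. Beyond elementary convex analysis, we use only Banach's fixed point theorem and linear programming duality.
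\item For $N$ members and grid tariff $\alpha$, we lower the threshold for D2 with continuous billing from $\alpha(N-1)+\sqrt{\alpha^2(N-1)^2+4N}$ to $\max\{2\alpha(N-1),\sqrt{2N}\}$.
\item We distinguish two readings of the algorithms printed in \cite{SDB}. The two-loop scheme, to which the proofs in \cite{SDB} refer, converges in both designs above the thresholds. The single-sweep scheme does so in D1, but can fail in D2.
\end{enumerate}

Sections \ref{sec:frame} and \ref{sec:games} recall the model and the games. Section \ref{sec:analysis} reproves the existence and efficiency results and states the convergence theorem, whose proof is in Appendix \ref{app}. Section \ref{sec:disc} discusses the thresholds and gives two examples, and Section \ref{sec:concl} concludes.

\section{Community Framework}\label{sec:frame}

We recall the features of the model of \cite{SDB} that the proofs use. There are $N$ members and $T$ time steps, and $|\cdot|$ is the Euclidean norm. Formulas are written for D2. \emph{For D1, delete every term that contains $B_i$, $h$ or the price $\pi$ introduced below.}

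\subsection{Prosumer Profile}

Member $i$ chooses a vector $\Theta_i$ in a set $\Omega_i\subseteq\mathbb R^{n_i}$ described by her individual linear constraints. Its coordinates include her withdrawals and injections $l_i^+,l_i^-\in\mathbb R_+^T$. In D2 they also include her sales to and purchases from the pool, $e_i^{com},i_i^{com}\in\mathbb R_+^T$. The remaining coordinates describe appliances, storage, peak power and retail exchanges. Define matrices $A_i$ and $B_i$ by
\[
l_i=A_i\Theta_i:=l_i^+-l_i^-,\qquad B_i\Theta_i:=e_i^{com}-i_i^{com},
\]
and put $L=\sum_i l_i$, $L_{-i}=L-l_i$ and $h(\Theta)=\sum_iB_i\Theta_i$. Let $\Omega=\prod_i\Omega_i$. The set of feasible profiles is $\mathcal C=\{\Theta\in\Omega:h(\Theta)=0\}$, so that $\mathcal C=\Omega$ in D1. As in \cite{SDB}, we assume throughout:
\begin{itemize}
\item[\textbf{P1)}] Each $\Omega_i$ is a bounded polyhedron, and $\mathcal C\neq\emptyset$.
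\end{itemize}
Every row of $A_i$ or $B_i$ has two nonzero entries, $1$ and $-1$, and no coordinate occurs in two of these rows. This gives:
\begin{itemize}
\item[\textbf{P2)}] For all $p,\pi\in\mathbb R^T$ and $\Theta_i\in\mathbb R^{n_i}$,
\[
|A_i^\top p+B_i^\top\pi|^2=2|p|^2+2|\pi|^2,\qquad
|A_i\Theta_i|^2+|B_i\Theta_i|^2\leqslant2|\Theta_i|^2 .
\]
\end{itemize}

\subsection{Cost Structure}

The commodity and peak costs of member $i$ are linear, and we write their sum as $c_i^\top\Theta_i$. With the upstream grid tariff $\alpha>0$, the total cost is
\[
f(\Theta)=\sum_ic_i^\top\Theta_i+\alpha|L|^2 .
\]
A minimizer of $f$ over $\mathcal C$ is a \emph{social optimum}.

\section{Day-Ahead Scheduling Games}\label{sec:games}

Under the billings [Net] and [VCG], member $i$ pays $b_i=K_if$, where the keys $K_i>0$ are constants with sum $1$. Under the continuous billing [CP], she pays $b_i=c_i^\top\Theta_i+\alpha\,l_i^\top L$.

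A profile $\Theta^*\in\mathcal C$ is an equilibrium if no member can lower her bill by a unilateral change that stays in $\mathcal C$. It is called a Nash equilibrium (NE) in D1 and a generalized Nash equilibrium (GNE) in D2. In D2, a point $\Theta^*\in\mathcal C$ is a \emph{variational equilibrium} (VE) if
\[
\sum_i\nabla_{\Theta_i}b_i(\Theta^*)^\top(\Theta_i-\Theta_i^*)\geqslant0,\qquad\forall\Theta\in\mathcal C .
\]

To treat the three billings together, set $(w_i,\gamma)=(K_i,2\alpha)$ for [Net,VCG] and $(w_i,\gamma)=(1,\alpha)$ for [CP]. Define
\[
P(\Theta)=\sum_ic_i^\top\Theta_i+\frac{2\alpha-\gamma}{2}\sum_i|l_i|^2+\frac\gamma2|L|^2 .
\]
This is the potential \cite{MS} used in \cite{SDB}: it equals $f$ for [Net,VCG] and $f-\frac\alpha2\sum_il_i^\top L_{-i}$ for [CP]. The inequality $0<\gamma\leqslant2\alpha$ and a differentiation give:
\begin{itemize}
\item[\textbf{P3)}] $P$ is convex, and
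$\nabla_{\Theta_i}b_i=w_i\nabla_{\Theta_i}P=w_i\big(c_i+A_i^\top(2\alpha l_i+\gamma L_{-i})\big)$.
\end{itemize}

\section{Analysis and Resolution}\label{sec:analysis}

\subsection{Equilibrium Analysis}

\begin{thm}\label{thm:eq}
Assume \textbf{P1}, and let $\mathcal S$ be the set of minimizers of $P$ over $\mathcal C$.
\begin{enumerate}
\item $\mathcal S$ is nonempty and compact, and all its points are equilibria.
\item In D1, $\mathcal S$ is the set of NEs.
\item In D2, $\mathcal S$ is the set of VEs for [CP], and also for [Net,VCG] if the keys are equal.
\item For [Net,VCG], $\mathcal S$ is the set of social optima, and $f$ and all the bills are constant on $\mathcal S$.
\end{enumerate}
\end{thm}

Together with the example of Section \ref{sec:ineff}, this contains Theorems 2, 3, 5 and 6 of \cite{SDB}. The argument is the usual one for smooth convex potentials \cite{Ney}.

\begin{proof}
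The function $P$ is continuous and $\mathcal C$ is nonempty and compact, so $\mathcal S$ is nonempty and compact. By \textbf{P3}, a unilateral change by member $i$ alters $b_i$ by $w_i$ times the change in $P$. This proves 1). By convexity, a point $\Theta^*\in\mathcal C$ lies in $\mathcal S$ if and only if
\begin{equation}\label{eq:min}
\nabla P(\Theta^*)^\top(\Theta-\Theta^*)\geqslant0,\qquad\forall\Theta\in\mathcal C .
\end{equation}
At an NE of D1, divide the first-order condition of each member $i$ by $w_i$ and sum over $i$. The result is \eqref{eq:min}, which proves 2). If the $w_i$ are equal, the inequality defining a VE is a positive multiple of \eqref{eq:min}, which proves 3). Point 4) follows from $P=f$ and $b_i=K_if$.
\end{proof}

\subsection{Equilibrium Computation}

In D2 an operator, numbered $0$, chooses a price $\pi\in\mathbb R^T$ for the imbalance of the pool. The costs of the extended game are
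\[
J_i=b_i+w_i\,\pi^\top h(\Theta)\quad(1\leqslant i\leqslant N),\qquad J_0=-\pi^\top h(\Theta).
\]
For [CP] we have $w_i=1$, so this is exactly the extended game of \cite{SDB}. Write $z=(\Theta,\pi)$ and $Z=\Omega\times\mathbb R^T$. In D1 there is no operator, and $z=\Theta$, $Z=\Omega$, $J_i=b_i$. Let $Z_j$ be the factor of $Z$ that belongs to player $j$.

Fix $\tau>0$. Given a centre $y$ and current decisions $u$, neither of which need lie in $Z$, one \emph{sweep} computes $v=S_y(u)$ by
\begin{equation}\label{eq:sweep}
v_j=\underset{x_j\in Z_j}{\arg\min}\ \Big\{J_j(x_j,u_{-j})+\frac\tau2|x_j-y_j|^2\Big\}
\quad\text{for every player } j .
\end{equation}
These problems are strongly convex, so $v$ exists and is unique. The fixed points of $S_y$ are the NEs of the game regularized at $y$.

\begin{algorithm}[H]
\caption{Proximal decomposition, designs D1 and D2}\label{alg}
\begin{algorithmic}
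\STATE Take $z^0\in Z$, relaxation factors $\rho^k$ and tolerances $\varepsilon^k\geqslant0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Starting from $u=z^k$, repeat $u\gets S_{z^k}(u)$ until $u$ is within distance $\varepsilon^k$ of the NE of the game regularized at $z^k$. If $\varepsilon^k=0$, take the limit.
\STATE $z^{k+1}\gets(1-\rho^k)z^k+\rho^ku$
\ENDFOR
\end{algorithmic}
\end{algorithm}

This is the two-loop scheme of \cite[Th.~17]{SFPP}, which the proofs in \cite{SDB} invoke. The listings in \cite{SDB}, however, use the same index for the centre and for the current decisions. Read literally, they describe the \emph{single-sweep variant}, which takes $u=S_{z^k}(z^k)$, with $\rho^k=1$ at the steps where no relaxation is made. We study both readings. We square the operator's proximal term, as the regularized variational inequality of \cite{SDB} requires.

Put $\bar w=\max_iw_i$, $W=\sum_{i=1}^Nw_i$ and
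\begin{equation}\label{eq:tau}
\tau_0=\begin{cases}
2\gamma(N-1)\bar w&\text{in D1},\\
\max\{2\gamma(N-1)\bar w,\ \sqrt{2W}\}&\text{in D2}.
\end{cases}
\end{equation}

\begin{thm}\label{thm:conv}
Assume \textbf{P1}. Let $\tau>\tau_0$, let $\rho^k\in[R_m,R_M]$ with $0<R_m\leqslant R_M<2$, and let $\sum_k\varepsilon^k<\infty$.
\begin{enumerate}
\item In both designs, Algorithm \ref{alg} is well defined. The sequence $(z^k)$ and the inner iterates converge to one point $z^*$, whose component $\Theta^*$ lies in $\mathcal S$.
\item In D1, the same holds for the single-sweep variant.
\end{enumerate}
In particular, $\Theta^*$ is an NE in D1 for all three billings, and a VE in D2 for [CP].
\end{thm}

The last sentence follows from Theorem \ref{thm:eq}. The rest is proved in Appendix \ref{app}.

\section{Results and Discussion}\label{sec:disc}

\subsection{Thresholds}

In D1, formula \eqref{eq:tau} gives $2\alpha(N-1)$ for [CP] and $4\alpha(N-1)\max_iK_i$ for [Net,VCG]. These are the thresholds of \cite[Th.~4]{SDB}. In D2 with [CP],
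\[
\tau_0=\max\{2\alpha(N-1),\sqrt{2N}\}<\alpha(N-1)+\sqrt{\alpha^2(N-1)^2+4N},
\]
and the right-hand side is the threshold of \cite[Th.~8]{SDB}. Theorem \ref{thm:conv} therefore contains both results. For the 55-member community of \cite{SDB}, the threshold falls from about $14.9$ to about $10.5$. The gain arises because the grid tariff and the pool price act on different coordinates.

For D2 with [Net,VCG], Theorem \ref{thm:conv} gives convergence to a socially optimal GNE, provided that the imbalance charge $\pi^\top h$ is split according to the keys. The scheme tested in \cite{SDB} for this case charges $\pi^\top h$ in full to every member. Its convergence is reported there as a numerical observation, and we do not prove it.

\subsection{Inefficiency of Continuous Billing}\label{sec:ineff}

Take $N=T=2$, time steps of unit length, unit grid and peak tariffs, constant energy prices and large connection limits. There is no generation or storage, so the pool is idle and the two designs agree. Member 2 has the fixed load $(1,0)$, and member 1 splits one unit of energy as $(x,1-x)$. With the peak variables at their least values, we have, up to constants,
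\[
f=2x^2+\max(x,1-x),\qquad P=2x^2-x+\max(x,1-x).
\]
The social optimum is $x=1/4$, whereas the NE of D1 and the VE of D2 have $x=1/2$.

\subsection{Failure of the Single Sweep in Design D2}

The following example realizes within the model the familiar instability of bilinear games (see \cite[Ex.~2.2]{LTB}). Take [CP], $N=2$, one time step of unit length, connection limits equal to $2$, and no flexible appliance or storage. Member 1 consumes $2$ and produces nothing, while member 2 produces $2$ and consumes nothing. The constraints of \cite{SDB} then fix $l_1^\pm$ and $l_2^\pm$. Let the pool tariffs equal the corresponding retail tariffs, so that trading does not affect the bills.

Start with the peak variables at their least values, where they remain, and with $i_1^{com}=1+\xi$ and $e_2^{com}=1-\xi$ for some $\xi\in[-1,1]$. A change in a pool exchange forces the opposite change in the retail exchange, so it is counted twice in the proximal term. With $\rho^k=1$, the single-sweep variant preserves this form and acts by
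\[
\xi\mapsto\operatorname{proj}_{[-1,1]}\Big(\xi+\frac{\pi}{2\tau}\Big),\qquad
\pi\mapsto\pi-\frac{2\xi}{\tau}.
\]
This map is continuous and its only fixed point is the origin. No other point is mapped to the origin. Near the origin, each step multiplies $4\xi^2+\pi^2$ by $1+\tau^{-2}$. Hence, for every $\tau>0$, no orbit with $(\xi^0,\pi^0)\neq(0,0)$ converges. Theorem 8 of \cite{SDB} must therefore be read as a statement about the two-loop scheme.

\section{Conclusion}\label{sec:concl}

In the norm weighted by the distribution keys, the convergence theorems of \cite{SDB} follow from one bound on the coupling between players and a standard distance estimate. The two designs and the three billings share the same proof. One case observed numerically in \cite{SDB} is not settled here: design D2 with unequal keys, when every member is charged the same imbalance price.

\appendix
\section{Proof of Theorem \ref{thm:conv}}\label{app}

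We work with the inner product
\[
\ip{z}{z'}=\sum_{i=1}^N\frac{\Theta_i^\top\Theta_i'}{w_i}+\pi^\top\pi'
\]
and its norm $\|\cdot\|$. Define a vector $q$ and linear maps $D$ and $M$ by their blocks:
\begin{align*}
q_i&=w_ic_i,&(Dz)_i&=2\alpha w_iA_i^\top l_i,&(Mz)_i&=w_i(\gamma A_i^\top L_{-i}+B_i^\top\pi),\\
q_0&=0,&(Dz)_0&=0,&(Mz)_0&=-h(\Theta).
\end{align*}
By \textbf{P3}, the gradient of $J_j(\cdot,u_{-j})$ at $v_j$ is the $j$th block of $q+Dv+Mu$. Divide the first-order condition of \eqref{eq:sweep} by $w_j$, with $w_0=1$, and sum over the players. We find that $v=S_y(u)$ satisfies
\begin{equation}\label{eq:foc}
\ip{q+Dv+Mu+\tau(v-y)}{x-v}\geqslant0,\qquad\forall x\in Z .
\end{equation}
Put $F(z)=q+(D+M)z$, and call $z^*\in Z$ a \emph{solution} if $\ip{F(z^*)}{x-z^*}\geqslant0$ for all $x\in Z$. We prove four claims:
\begin{itemize}
\item[(a)] $\ip{Dz}{z}\geqslant0$, $\ip{(D+M)z}{z}\geqslant0$ and $\|Mz\|\leqslant\tau_0\|z\|$ for all $z$;
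\item[(b)] each $S_y$ is a contraction, so the inner loop converges to the unique NE of the regularized game;
\item[(c)] a solution exists, and every solution has $\Theta^*\in\mathcal S$;
\item[(d)] the iterates converge to a solution.
\end{itemize}

\begin{proof}[Proof of (a)]
The weights cancel in the inner product, leaving
\begin{equation}\label{eq:form}
\ip{Dz}{z}=2\alpha\sum_i|l_i|^2,\qquad
\ip{Mz}{z'}=\gamma\sum_{i\neq j}l_j^\top l_i'+\pi^\top h(\Theta')-h(\Theta)^\top\pi' .
\end{equation}
Hence $\ip{(D+M)z}{z}=(2\alpha-\gamma)\sum_i|l_i|^2+\gamma|L|^2\geqslant0$. By Cauchy--Schwarz, $|L_{-i}|^2\leqslant(N-1)\sum_{j\neq i}|l_j|^2$, so
\[
\sum_iw_i|L_{-i}|^2\leqslant(N-1)^2\bar w^2\sum_i\frac{|A_i\Theta_i|^2}{w_i}.
\]
Likewise $|h(\Theta)|^2\leqslant W\sum_i|B_i\Theta_i|^2/w_i$. Using \textbf{P2}, then \eqref{eq:tau}, then \textbf{P2} again,
\begin{align*}
\|Mz\|^2&=2\gamma^2\sum_iw_i|L_{-i}|^2+|h(\Theta)|^2+2W|\pi|^2\\
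&\leqslant\frac{\tau_0^2}{2}\sum_i\frac{|A_i\Theta_i|^2+|B_i\Theta_i|^2}{w_i}+\tau_0^2|\pi|^2\leqslant\tau_0^2\|z\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of (b)]
Let $v=S_y(u)$ and $v'=S_y(u')$. Add \eqref{eq:foc} for $v$ with $x=v'$ to \eqref{eq:foc} for $v'$ with $x=v$. By (a),
\[
\tau\|v-v'\|^2\leqslant\ip{M(u-u')}{v'-v}\leqslant\tau_0\|u-u'\|\,\|v-v'\| .
\]
Thus $S_y$ has Lipschitz constant $\tau_0/\tau<1$. By Banach's theorem it has a unique fixed point, to which its iterates converge.
\end{proof}

\begin{proof}[Proof of (c)]
Since $\pi$ ranges over all of $\mathbb R^T$, a point $z^*\in Z$ is a solution if and only if $h(\Theta^*)=0$ and
\begin{equation}\label{eq:kkt}
\nabla P(\Theta^*)^\top(\Theta-\Theta^*)+\pi^{*\top}h(\Theta)\geqslant0,\qquad\forall\Theta\in\Omega .
\end{equation}
Restricting to $\Theta\in\mathcal C$ gives \eqref{eq:min}, so $\Theta^*\in\mathcal S$. Conversely, take $\Theta^*\in\mathcal S$. In D1, \eqref{eq:kkt} is just \eqref{eq:min}. In D2 we use linear programming duality \cite[Ch.~7]{Sch} in the following form: if $\Theta^*$ minimizes a linear function $\ell$ over the points of a polyhedron $\Omega$ at which a linear map $h$ vanishes, then it minimizes $\ell+\pi^{*\top}h$ over $\Omega$ for some $\pi^*$. By \eqref{eq:min} this applies to $\ell(\Theta)=\nabla P(\Theta^*)^\top\Theta$, and it yields \eqref{eq:kkt}.
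\end{proof}

\begin{proof}[Proof of (d)]
For Algorithm \ref{alg}, let $v^k$ be the fixed point of $S_{z^k}$ and let $Q=\tau I$. For the single-sweep variant in D1, let $v^k=S_{z^k}(z^k)$ and $Q=\tau I-M$; here $M$ is self-adjoint by \eqref{eq:form}. In both cases $Q$ is self-adjoint and, by (a), positive definite, so $\|x\|_Q=\ip{Qx}{x}^{1/2}$ is a norm. With $d^k=v^k-z^k$, inequality \eqref{eq:foc} becomes in both cases
\begin{equation}\label{eq:prox}
\ip{F(v^k)+Qd^k}{x-v^k}\geqslant0,\qquad\forall x\in Z .
\end{equation}
Moreover $z^{k+1}=z^k+\rho^kd^k+r^k$, where $\sum_k\|r^k\|_Q<\infty$ because the tolerances are summable. In the single-sweep variant $r^k=0$.

Let $z^*$ be any solution. By \eqref{eq:prox} with $x=z^*$, and by (a),
\[
\ip{Qd^k}{z^*-v^k}\geqslant\ip{F(v^k)}{v^k-z^*}\geqslant\ip{F(z^*)}{v^k-z^*}\geqslant0 .
\]
Equivalently, $\ip{Qd^k}{z^k-z^*}\leqslant-\|d^k\|_Q^2$. Put $a_k=\|z^k-z^*\|_Q$ and $\hat a_k=\|z^k+\rho^kd^k-z^*\|_Q$. Expanding the square gives
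\begin{equation}\label{eq:fejer}
\hat a_k^2\leqslant a_k^2-\rho^k(2-\rho^k)\|d^k\|_Q^2\leqslant a_k^2-R_m(2-R_M)\|d^k\|_Q^2 .
\end{equation}
Therefore $a_{k+1}-\|r^k\|_Q\leqslant\hat a_k\leqslant a_k$. The nonnegative sequence $a_k+\sum_{j\geqslant k}\|r^j\|_Q$ is thus nonincreasing, so $a_k$ converges and $\hat a_k$ has the same limit. By \eqref{eq:fejer}, $d^k\to0$.

The sequence $(z^k)$ is bounded, so a subsequence converges to some $\bar z$. Along it $v^k\to\bar z$ too, hence $\bar z\in Z$, and passing to the limit in \eqref{eq:prox} shows that $\bar z$ is a solution. Now take $z^*=\bar z$ above. The sequence $a_k$ converges and has a subsequence tending to $0$, so $z^k\to\bar z$. Finally, every inner iterate $u$ of step $k$ satisfies $\|u-v^k\|\leqslant\|d^k\|$, by (b) for Algorithm \ref{alg} and trivially for the variant. The inner iterates therefore converge to $\bar z$ as well.
\end{proof}

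\end{document}
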